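\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Rational aggregation forces linear structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the outputs of models, or the opinions of experts, are points of a space in which any two points are joined by a segment, such as a geodesic. A minimal requirement of rationality is that merging two disjoint groups of experts yields an outcome on the segment between the outcomes of the two groups. Two kinds of rules meet this requirement. (1) Find linear coordinates in which all segments are straight, and take weighted averages in these coordinates. (2) Let one member of each group dictate the outcome. Existing characterizations of rational aggregation assume that the coordinates in (1) are given. In this paper, we show that they are a consequence of rationality. If segments extend to lines, the space is not a single line, all opinions are possible, and groups that disagree always compromise, then the space has a unique linear structure and the rule is of the form (1). No continuity, anonymity, or measurability of the rule is assumed. On Riemannian manifolds, we show that three experts are enough: they can be aggregated in this way if and only if the curvature is constant. If the curvature is nowhere constant, then every rational rule has a dictator in almost every group. We apply these results to beliefs under the Wasserstein and Fisher--Rao geometries.
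\end{abstract}

\maketitle

\section{Introduction}

This paper determines the spaces of outcomes on which rational aggregation is possible. An aggregation rule assigns an outcome to every finite group of experts (or models, signals, or voters). Following Hamze Bajgiran and Owhadi (2021), we regard the rule as rational if the outcome of the union of two disjoint groups lies between the outcomes of the two groups. We call this the \emph{averaging} axiom. In its \emph{strict} version, two groups that disagree must reach a compromise that differs from both of their positions.

When outcomes are vectors, Hamze Bajgiran and Owhadi show, under richness conditions, that strict averaging characterizes weighted averages, and that averaging characterizes weighted averages of the top-ranked experts. They trace Bayesian updating, Luce choice, and utilitarianism back to this one result. The vector space is an assumption of their theory, but the axiom does not need it: it only needs a notion of ``between''. This matters because many outcomes have a natural notion of betweenness that is not linear. Probability distributions are interpolated by optimal transport, covariance matrices by geometric means, and parametric models along geodesics of the Fisher metric. One might expect each of these geometries to have its own rational rules. We show that this is not so.

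We make three contributions. (1) We derive the linear structure of the outcome space, together with the weights, from the strict averaging axiom. (2) On Riemannian manifolds, we show that a society of three experts already forces constant curvature. The number three is optimal. (3) We show that, when the curvature is nowhere constant, the averaging axiom forces dictatorship in almost every group.

The first result can be stated informally as follows.

\emph{If a space of outcomes with at least two dimensions admits a strictly averaging rule, then it has linear coordinates in which all its segments are straight. The coordinates are essentially unique, and in them the rule is a weighted average with one fixed weight for each expert.}

The rule may be discontinuous, and no two experts need to be alike. In particular, experts cannot be replicated and no masses are given. Masses, their addition, and the vector space are all constructed from the rule. For arbitrary rules, we assume that the segments of the space fit together into lines. For continuous rules, we prove this too, so that the result covers every space in which segments are unique and vary continuously.

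The second result is in the style of classical social choice. There are three experts, each may report any point of a manifold, and the outcome of a group depends only on the reports of its members. The rule has to mark a point on each side of every triangle, so that the three geodesics from the vertices to the opposite marks are concurrent. On a surface this can be done for any single small triangle. We show that it can be done for all triangles together only if the curvature is constant, however irregular the marking is.

Section \ref{sec:model} states the representation theorems, Section \ref{sec:curv} treats manifolds, and Section \ref{sec:belief} gives applications to beliefs. Section \ref{sec:lit} discusses related work. The theorems are proved in the Appendix.

\section{Model aggregation}\label{sec:model}

Let $X$ be a set of experts, and let $X^*$ denote the set of its nonempty finite subsets, which we call coalitions.

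\begin{definition}
An \term{outcome space} is a Hausdorff space $Y$ with a continuous map $\sigma:Y\times Y\times[0,1]\to Y$ such that:
\begin{enumerate}
\item $\sigma(p,q,\cdot)$ is a path from $p$ to $q$, injective if $p\ne q$ and constant if $p=q$. Its image is the \term{segment} $[p,q]$.
\item $[p,q]=[q,p]$, and $[p',q']\subset[p,q]$ whenever $p',q'\in[p,q]$.
\end{enumerate}
We put $(p,q)=[p,q]\setminus\{p,q\}$ for $p\neq q$, and $(p,p)=\{p\}$. A subset of $Y$ is \term{convex} if it contains the segment between any two of its points.
\end{definition}

Convex subsets of normed spaces, CAT(0) spaces, and proper uniquely geodesic metric spaces are outcome spaces (Bridson and Haefliger, 1999).

\begin{definition}
An \term{aggregation rule} is a function $f:X^*\to Y$. The \term{opinion} of $x\in X$ is $f(x):=f(\{x\})$, and $f$ is \term{full} if every point of $Y$ is the opinion of some expert. The rule satisfies the \term{averaging} axiom if
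\[
f(A\cup B)\in[f(A),f(B)]\qquad\text{for all disjoint }A,B\in X^*.
\]
It satisfies the \term{strict averaging} axiom (or is \term{strict}) if $f(A\cup B)\in(f(A),f(B))$ for all such $A,B$.
\end{definition}

The structure that we will recover is the following.

\begin{definition}
A \term{linear structure} on a convex set $Y_0\subset Y$ consists of a convex cone $\Lambda$ in a real vector space, with $0\notin\Lambda$, and a surjection $\pi:\Lambda\to Y_0$ such that, for all $v,v'\in\Lambda$:
\begin{enumerate}
\item $\pi(v)=\pi(v')$ if and only if $v'$ is a positive multiple of $v$.
\item $\{\pi(v+\lambda v'):\lambda>0\}=(\pi(v),\pi(v'))$.
\end{enumerate}
\end{definition}

One may read $v\in\Lambda$ as the opinion $\pi(v)$ held with a certain weight. Here are two examples of rules.

\begin{example}\label{ex:sum}
Let $(\Lambda,\pi)$ be a linear structure on $Y$ and let $v:X\to\Lambda$. Then $f(A)=\pi\big(\sum_{x\in A}v(x)\big)$ is strict. If some linear functional $L$ is positive on $\Lambda$, let $\psi(p)$ be the vector with $\pi(\psi(p))=p$ and $L(\psi(p))=1$. Then $\psi$ maps $Y$ bijectively onto a convex set and maps segments onto straight segments. With $w(x)=L(v(x))$, the rule reads
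\[
\psi(f(A))=\frac{\sum_{x\in A}w(x)\,\psi(f(x))}{\sum_{x\in A}w(x)}.
\]
\end{example}

\begin{example}\label{ex:dict}
Order the experts linearly, and let $f(A)$ be the opinion of the first member of $A$. This rule satisfies the averaging axiom on every outcome space, but it never compromises.
\end{example}

We will now show that Example \ref{ex:sum} describes all full strict rules, and all the spaces that carry one, under two conditions.

\begin{definition}
Three points are \term{collinear} if they lie on one segment. An outcome space is \term{rich} if it has three non-collinear points. It is \term{straight} if the union of any two segments that share two distinct points is a segment.
\end{definition}

In a straight space, the \term{line} through $p\ne q$ is the union of all segments containing $p$ and $q$. Two distinct lines meet in at most one point. Straightness says nothing about planes, dimension, or smoothness. It holds, for instance, in every complete simply connected Riemannian manifold of nonpositive curvature.

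\begin{theorem}\label{thm:main}
Let $Y$ be rich and straight, and let $f:X^*\to Y$ be full. The following are equivalent:
\begin{enumerate}
\item $f$ satisfies the strict averaging axiom.
\item There are a linear structure $(\Lambda,\pi)$ on $Y$ and a function $v:X\to\Lambda$ such that
\begin{equation}\label{eq:rep}
f(A)=\pi\Big(\sum_{x\in A}v(x)\Big)\qquad\text{for all }A\in X^*.
\end{equation}
\end{enumerate}
Moreover, if $(\Lambda',\pi',v')$ is another such representation, then there is a linear bijection $T:\Lambda\to\Lambda'$ with $\pi'\circ T=\pi$ and $v'=T\circ v$.
\end{theorem}

Example \ref{ex:dict} shows that the averaging axiom alone cannot restrict $Y$. It does restrict the region in which compromise takes place. We say that two experts $x,z$ \term{compromise} if $f(\{x,z\})\notin\{f(x),f(z)\}$, and we write $P(x)$ for the set of experts who compromise with $x$.

\begin{theorem}\label{thm:weak}
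Let $Y$ be straight, separable, and metrizable, and let $f:X^*\to Y$ satisfy the averaging axiom. For every $x\in X$, at least one of the following holds:
\begin{enumerate}
\item The opinions of the experts in $P(x)$ are covered by countably many lines.
\item There are a convex set $Y_0\subset Y$ with a linear structure $(\Lambda,\pi)$, a set $Z\subset P(x)$ with $P(x)\setminus Z$ countable, and $v:Z\to\Lambda$, such that \eqref{eq:rep} holds for all $A\in Z^*$.
\end{enumerate}
\end{theorem}

The next example shows that straightness cannot be dropped from Theorem \ref{thm:main}.

\begin{example}
Let $X=Y$ be a tripod with center $o$ and legs $1,2,3$. Put $f(\{o\})=o$. For any other coalition $A$, let $j$ be the first leg that meets $A\setminus\{o\}$. Let $f(A)$ be the point of leg $j$ at distance $|A|^{-1}\sum d(o,x)$ from $o$, where the sum is over the members of $A$ on leg $j$. This rule is full and strict. The tripod has no linear structure, since a space with a linear structure is straight.
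\end{example}

The rule in this example is discontinuous. For continuous rules, straightness follows from the axiom.

\begin{theorem}\label{thm:cont}
Let $Y$ be any rich outcome space, and let $f:Y^*\to Y$ be a strict rule with $f(\{p\})=p$. Suppose that $q\mapsto f(\{p,q\})$ is continuous on $Y\setminus\{p\}$ for each $p$. Then $Y$ is straight, and $f$ has the representation \eqref{eq:rep}.
\end{theorem}

\section{Aggregation and curvature}\label{sec:curv}

Theorem \ref{thm:main} uses coalitions of all sizes. In this section, we show that on a manifold the obstruction is already present in a society of three.

\subsection{Set up}

\begin{definition}
A \term{convex manifold} is a smooth Riemannian manifold $M$ without boundary, of dimension $d\geq2$, in which any two points are joined by exactly one geodesic, and this geodesic depends smoothly on the two points.
\end{definition}

A convex manifold, with its geodesics as segments, is a rich and straight outcome space. Small balls in any Riemannian manifold of dimension at least two are convex manifolds, so the results below apply locally to all of them.

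\begin{definition}
A \term{strict social rule} for $n$ experts assigns an outcome $f(A,p_A)\in Y$ to each nonempty $A\subset\{1,\dots,n\}$ and each list of reports $p_A\in Y^A$. We require that $f(\{i\},p_i)=p_i$ and that, for every profile $p\in Y^n$, the rule $A\mapsto f(A,p_A)$ is strict.
\end{definition}

The rule may treat the experts differently, and it may depend on the reports in an arbitrary way.

\subsection{Three experts}

For two experts, the midpoint is a strict social rule on every convex manifold. The situation changes with the third expert.

\begin{theorem}\label{thm:three}
Let $M$ be a convex manifold. The following are equivalent:
\begin{enumerate}
\item $M$ admits a strict social rule for three experts.
\item $M$ has constant sectional curvature.
\item $M$ has a linear structure.
\item $M$ admits a strict social rule for every number of experts.
\end{enumerate}
\end{theorem}

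In particular, if the medians of every geodesic triangle in $M$ are concurrent, then the curvature is constant. The theorem says that no other choice of points on the sides, measurable or not, does better than the midpoints.

\subsection{Dictatorship}

Combining Theorems \ref{thm:weak} and \ref{thm:three} gives an impossibility result for the weaker axiom. Its hypothesis holds for every real-analytic convex manifold whose curvature is not constant.

\begin{theorem}\label{thm:dict}
Let $M$ be a convex manifold in which no nonempty open set has constant curvature, and let $f:X^*\to M$ satisfy the averaging axiom. Then, for every expert $x$, the opinions of the experts who compromise with $x$ form a set of volume zero.

Moreover, if $X=M$ and $f(\{p\})=p$, then for every $n$,
\begin{equation}\label{eq:dict}
f(\{p_1,\dots,p_n\})\in\{p_1,\dots,p_n\}
\end{equation}
for every $p_1$, almost every $p_2$, \dots, almost every $p_n$, with the quantifiers taken in this order.
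\end{theorem}

Thus, if $f$ is measurable and the opinions have a joint density, then with probability one the group adopts the opinion of one of its members.

\begin{remark}
We do not know whether a fixed finite number of experts forces a linear structure on a general rich and straight outcome space. Our proof of Theorem \ref{thm:three} uses the smoothness of $M$.
\end{remark}

\section{Belief Formation}\label{sec:belief}

In this section, outcomes are probability distributions, and the segments express a choice of how to interpolate between two beliefs.

Several familiar choices have a linear structure, and Theorem \ref{thm:main} then identifies all full strict rules. On strictly positive distributions over finitely many (at least three) states, mixtures give linear pooling and exponential arcs give logarithmic pooling. Fisher--Rao geodesics give
\[
f(A)\ \propto\ \Big(\sum_{x\in A}w(x)\sqrt{f(x)}\Big)^2 .
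\]
On the real line, Wasserstein geodesics give weighted averages of quantile functions. By Theorem \ref{thm:main}, the change of coordinates visible in each of these formulas is unavoidable. It is not available for the usual geometries of multivariate beliefs.

\begin{corollary}\label{cor:gauss}
Let $k\geq2$, and let $M$ be the set of centered nondegenerate Gaussian distributions on $\R^k$, with either the $2$-Wasserstein metric or the Fisher--Rao metric. Then $M$ admits no strict social rule for three experts, and every averaging rule on $M$ satisfies the conclusions of Theorem \ref{thm:dict}.
\end{corollary}

\begin{proof}
Identify $M$ with the positive definite matrices. Both metrics are real-analytic. The Wasserstein geodesics from $\Sigma$ are the curves $(I+tS)\Sigma(I+tS)$, with $S$ symmetric, continued as long as $I+tS$ is positive definite (Malag\`o, Montrucchio, and Pistone, 2018). Hence $M$ is a convex manifold. It has both zero and positive sectional curvatures (Takatsu, 2011). The Fisher--Rao metric is a multiple of the affine-invariant metric. With it, $M$ is complete and simply connected, its curvature is nonpositive, and both zero and negative sectional curvatures occur (Bridson and Haefliger, 1999, Chapter II.10). Theorems \ref{thm:three} and \ref{thm:dict} apply in both cases.
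\end{proof}

\begin{corollary}
For $k\ge2$, there is no social rule for three experts on the distributions on $\R^k$ with finite second moment such that the belief of a union of disjoint groups always lies strictly between their beliefs on a $2$-Wasserstein geodesic.
\end{corollary}

\begin{proof}
The geodesic between two centered nondegenerate Gaussians is unique and consists of such Gaussians (Takatsu, 2011). The rule would therefore restrict to one excluded by Corollary \ref{cor:gauss}.
\end{proof}

\section{Related Literature}\label{sec:lit}

The closest work is Hamze Bajgiran and Owhadi (2021). Our Theorems \ref{thm:main} and \ref{thm:weak} address the questions of their Theorems 1 and 2 without a vector space, and we use their Theorem 1 to obtain the weights once the vector space has been built. Their Theorem 1 allows finitely many experts, whereas a conclusion about all of $Y$ requires a condition such as fullness. Linear versions of the axiom also appear in Billot, Gilboa, Samet, and Schmeidler (2005) for beliefs, in Baucells and Shapley (2008) for preferences, and in Ahn, Echenique, and Saito (2018) for average choice. The device of locating the outcome of a coalition at the intersection of two lines comes from this literature. The passage from replicated voters to rational multiples of voters is classical (Young, 1975). In our setting, the replicas have to be constructed first.

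Linear structure has been derived from algebraic axioms on mixtures. Kolmogorov (1930) does so for means on an interval. Stone (1949) embeds a cancellative barycentric calculus in a vector space, and Capraro and Fritz (2013) give a metric version. The last two results start from operations indexed by real weights that obey the exact associative law of convex combinations. We start with neither the weights nor that law. The final step of our Lemma \ref{lem:cone} is an embedding of Stone's type.

Galperin (1993) characterizes the center of mass in spherical and hyperbolic space, and Cho and Choi (2024) simplify his proof. They take the space as given, and assume masses, continuity, and invariance under isometries. The rule that exists in constant curvature in Theorem \ref{thm:three} is Galperin's. The theorem provides a converse: no other Riemannian geometry has such a rule, even for three points.

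In geometry, Beltrami's theorem and Cartan's axiom of planes characterize constant curvature by the existence of straightening coordinates and, for $d\geq3$, of totally geodesic surfaces (Cartan, 1928; Busemann, 1955). The case $d\ge3$ of Theorem \ref{thm:three} is close in spirit to Cartan's result, although we know only that certain geodesics, chosen by the rule, intersect. The axiom of planes says nothing about surfaces, which are the harder case. There we add up Ceva relations over the faces of an octahedron. Summing such relations over a closed surface is a known source of incidence theorems (Richter-Gebert, 2006). To handle irregular rules, we use a category argument that goes back to Blumberg (1922).

In social choice, Chichilnisky and Heal (1983) show, for a broad class of spaces, that continuous, anonymous, and unanimous aggregation is possible for all population sizes exactly when the space is contractible. Every outcome space is contractible, so the obstruction found here is of a different kind. Finally, Fr\'echet means are widely used to aggregate distributions and models (Agueh and Carlier, 2011; da Silva, Adnan, Dangel, and Oore, 2026). Our results show that, in non-constant curvature, their failure to be strictly averaging cannot be repaired by choosing another mean.

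\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

Ahn, D., F. Echenique, and K. Saito (2018). On path independent stochastic choice. \emph{Theoretical Economics} 13, 61--85.

Baucells, M. and L. Shapley (2008). Multiperson utility. \emph{Games Econ. Behav.} 62, 329--347.

Billot, A., I. Gilboa, D. Samet, and D. Schmeidler (2005). Probabilities as similarity-weighted frequencies. \emph{Econometrica} 73, 1125--1136.

Blumberg, H. (1922). New properties of all real functions. \emph{Trans. Amer. Math. Soc.} 24, 113--128.

Bridson, M. and A. Haefliger (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

Busemann, H. (1955). \emph{The Geometry of Geodesics}. Academic Press.

Capraro, V. and T. Fritz (2013). On the axiomatization of convex subsets of Banach spaces. \emph{Proc. Amer. Math. Soc.} 141, 2127--2135.

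Cartan, \'E. (1928). \emph{Le\c{c}ons sur la g\'eom\'etrie des espaces de Riemann}. Gauthier-Villars.

Chichilnisky, G. and G. Heal (1983). Necessary and sufficient conditions for a resolution of the social choice paradox. \emph{J. Econ. Theory} 31, 68--87.

Cho, Y. and H. Choi (2024). Uniqueness of non-Euclidean mass center system and generalized Pappus' centroid theorems in three geometries. arXiv:2412.03080.

da Silva, M. F., M. Adnan, F. Dangel, and S. Oore (2026). Generalizing the geometry of model merging through Fr\'echet averages. arXiv:2604.27155.

Galperin, G. A. (1993). A concept of the mass center of a system of material points in the constant curvature spaces. \emph{Comm. Math. Phys.} 154, 63--84.

Hamze Bajgiran, H. and H. Owhadi (2021). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

Kolmogorov, A. N. (1930). Sur la notion de la moyenne. \emph{Atti Accad. Naz. Lincei} 12, 388--391.

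Malag\`o, L., L. Montrucchio, and G. Pistone (2018). Wasserstein Riemannian geometry of Gaussian densities. \emph{Information Geometry} 1, 137--179.

Richter-Gebert, J. (2006). Meditations on Ceva's theorem. In \emph{The Coxeter Legacy}, Amer. Math. Soc., 227--254.

Stone, M. H. (1949). Postulates for the barycentric calculus. \emph{Ann. Mat. Pura Appl.} 29, 25--30.

Takatsu, A. (2011). Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.} 48, 1005--1026.

Young, H. P. (1975). Social choice scoring functions. \emph{SIAM J. Appl. Math.} 28, 824--838.

\endgroup

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

The plan is to create replicas of experts as limits, to use the replicas to define real multiples of experts, and to show that these multiples form the cone $\Lambda$.

Throughout this subsection, $Y$ is straight and $g:Z^*\to Y$ is a rule satisfying the averaging axiom. A set of experts is \term{ample} if their opinions are not covered by finitely many lines. Removing finitely many experts preserves ampleness. For disjoint coalitions with $g(A)\neq g(B)$, we write $A\succeq B$ if $g(A\cup B)\ne g(B)$, and $A\sim B$ if $A\succeq B$ and $B\succeq A$. We often omit the braces around a single expert.

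\subsubsection{Four lemmas on coalitions}

\begin{lemma}\label{lem:tri}
Let $A,B,C$ be pairwise disjoint coalitions with non-collinear outcomes. If $A\succeq B\succeq C$, then $A\succeq C$. If $A\sim B\sim C$, then $A\sim C$ and $A\cup B\sim C$.
\end{lemma}

\begin{proof}
Let $m=g(A\cup B\cup C)$. Since $B\succeq C$, the segment $[g(A),g(B\cup C)]$, which contains $m$, does not contain $g(C)$. Thus $m\neq g(C)$. If $g(A\cup C)=g(C)$, then $m$ lies in $[g(C),g(B)]\cap[g(C),g(A\cup B)]$. This set is $\{g(C)\}$ because $A\succeq B$, which is a contradiction.

If $A\sim B\sim C$, the first part gives $A\sim C$. Also, $[g(A),g(B\cup C)]$ meets $[g(A),g(B)]$ only at $g(A)$, and $g(A\cup B)\ne g(A)$. Hence $m\neq g(A\cup B)$, and so $A\cup B\sim C$.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $R\subset Z$ be ample. Suppose that $r\sim r'$ whenever $r,r'\in R$ have different opinions, and that each $z\in Z$ satisfies $z\sim r$ for some $r\in R$. Then $g$ is strict.
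\end{lemma}

\begin{proof}
Call a coalition $A$ \emph{good} if $A\sim r$ for some $r\in R\setminus A$. In that case, $A\sim r'$ for every $r'\in R\setminus A$ with $g(r')\neq g(A)$. Indeed, choose $r''\in R\setminus A$ with an opinion off the lines from $g(A)$ to $g(r)$ and to $g(r')$. Lemma \ref{lem:tri} gives first $A\sim r''$ and then $A\sim r'$.

Let $A,B$ be disjoint and good. If $g(A)\ne g(B)$, choose $r\in R\setminus(A\cup B)$ with an opinion off their line. Then $A\sim r\sim B$, so $A\sim B$ and $A\cup B$ is good by Lemma \ref{lem:tri}. If $g(A)=g(B)=p$, choose $r\in R\setminus(A\cup B)$ with $g(r)\ne p$. By the case just treated, $A\cup r$ is good, its outcome is in $(p,g(r))$, and $A\cup r\sim B$. Hence $g(A\cup B\cup r)\in(p,g(r))$, and $A\cup B$ is again good.

By induction all coalitions are good. Therefore $A\sim B$ for all disjoint coalitions with different outcomes.
\end{proof}

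\begin{lemma}\label{lem:subst}
Let $g$ be strict and $Z$ ample. Suppose that $g(A)=g(B)=p$, and that $g(A\cup C)=g(B\cup C)$ for one coalition $C$, disjoint from $A\cup B$, with $g(C)\neq p$. Then $g(A\cup D)=g(B\cup D)$ for every coalition $D$ disjoint from $A\cup B$.
\end{lemma}

\begin{proof}
First let $D$ be disjoint from $C$, with $p,g(C),g(D)$ non-collinear. The point $m=g(A\cup C\cup D)$ is the intersection of two distinct lines: the one through $g(A\cup C)$ and $g(D)$, and the one through $p$ and $g(C\cup D)$. In turn, $g(A\cup D)$ is the intersection of the line through $p$ and $g(D)$ with the line through $g(C)$ and $m$. None of these lines changes when $A$ is replaced by $B$.

In general, we may assume $g(D)\ne p$. Choose $r\notin A\cup B\cup C\cup D$ with an opinion off the lines from $p$ to $g(C)$ and to $g(D)$. The first case takes us from $C$ to $r$, and then from $r$ to $D$.
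\end{proof}

Fix a free ultrafilter $\mathcal U$ on $\N$. Until the end of the proof of Lemma \ref{lem:cone}, limits of sequences are taken along $\mathcal U$. A sequence $(z_n)$ in $Z$ is \term{admissible} if $g(z_n)$ has a limit $p$ and, for some $r\in Z$ with $g(r)\ne p$, the limit of $g(\{z_n,r\})$ lies in $(p,g(r))$. Let $\widehat Z$ be the set of admissible sequences, where two sequences are identified if they agree on a set in $\mathcal U$.

\begin{lemma}\label{lem:limit}
Let $g$ be strict and $Z$ ample. For a coalition $A\subset\widehat Z$, let $A_n$ be the set of $n$-th terms of its members. Then $\widehat g(A)=\lim g(A_n)$ exists and defines a strict rule on $\widehat Z$ that extends $g$.
\end{lemma}

\begin{proof}
If $p_n\to p$, $q_n\to q$, and $m_n=\sigma(p_n,q_n,t_n)$, then $m_n\to\sigma(p,q,\lim t_n)\in[p,q]$. If $A$ and $B$ are disjoint, so are $A_n$ and $B_n$ for all $n$ in a set of $\mathcal U$. By induction on $|A|$, the limits exist and $\widehat g$ satisfies the averaging axiom. Now apply Lemma \ref{lem:strict}, with the constant sequences as $R$.
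\end{proof}

\subsubsection{Constructing the cone}

An \term{additive rule} is a commutative semigroup $S$ with a map $\pi:S\to Y$, whose range contains three non-collinear points, such that
\[
\pi(s+t)\in(\pi(s),\pi(t))\qquad\text{for all }s,t\in S.
\]
It defines a strict rule on $S\times\N$, by applying $\pi$ to the sum of the first coordinates. The set $S\times\N$ is ample: if $s,t,u$ have non-collinear outcomes, the points $\pi(s+nt+mu)$ include infinitely many points on each of infinitely many lines through $\pi(u)$.

Write $s\approx t$ if $\pi(s)=\pi(t)$ and $\pi(s+u)=\pi(t+u)$ for all $u$. This equivalence relation is compatible with addition. By Lemma \ref{lem:subst},
\begin{equation}\label{eq:test}
\pi(s)=\pi(t)\neq\pi(u)\quad\text{and}\quad\pi(s+u)=\pi(t+u)\qquad\Longrightarrow\qquad s\approx t.
\end{equation}
By Lemma \ref{lem:limit}, the sum of two admissible sequences in $S$ is admissible, and the admissible sequences form an additive rule $\widehat S$ that extends $S$.

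\begin{lemma}\label{lem:cone}
The range of an additive rule is contained in a convex set with a linear structure.
\end{lemma}

\begin{proof}
\textbf{Step 1: rational multiples.} Since $\pi(ns)=\pi(s)$, we can extend $\pi$ to formal finite combinations of elements of $S$ with positive rational coefficients, by clearing denominators. This gives an additive rule $S_{\mathbb Q}$ with $\pi(qs)=\pi(s)$ for rational $q>0$. If $\pi(s)\neq\pi(r)$, then $q\mapsto\pi(qs+r)$ is strictly monotone along $(\pi(r),\pi(s))$, because $q's+r=(qs+r)+(q'-q)s$. In particular, $(q_ns)$ is admissible whenever $q_n\to\lambda\in(0,\infty)$.

\step{Step 2: there are no jumps.} We claim that $(q_ns)\approx(q_n's)$ whenever $q_n$ and $q_n'$ tend to the same $\lambda\in(0,\infty)$. Suppose not, and fix $r$ with $\pi(r)\ne\pi(s)$. By \eqref{eq:test}, the sequences $\pi(q_ns+r)$ and $\pi(q'_ns+r)$ have different limits. Let $\mu>0$ be real, and take rationals $c_n\to\mu$. Since
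\[
\pi(c_nq_ns+c_nr)=\pi(q_ns+r),
\]
and likewise for $q_n'$, adding the admissible sequence $(c_nr)$ shows that $(c_nq_ns)\not\approx(c_nq_n's)$. By \eqref{eq:test} again, $\pi(c_nq_ns+r)$ and $\pi(c_nq_n's+r)$ have different limits. Thus $q\mapsto\pi(qs+r)$ has a jump at $\mu\lambda$ for every $\mu>0$. A monotone map into an arc has only countably many jumps, so the claim holds.

\step{Step 3: real multiples.} Let $S_\R$ be the set of nonempty formal finite combinations of elements of $S$ with positive real coefficients. Replacing each coefficient by a rational sequence that tends to it gives an element of $\widehat{S_{\mathbb Q}}$. By Step 2, its class under $\approx$ does not depend on the choices. Hence $\pi$ extends to an additive rule on $S_\R$, and $\pi(\mu v)=\pi(v)$ for all real $\mu>0$.

\step{Step 4: segments are filled.} Let $v,v'\in S_\R$ have different outcomes. The map $\lambda\mapsto\pi(v+\lambda v')$ is strictly monotone. Step 2 applies verbatim to $S_\R$, so this map has no jumps and is continuous on $(0,\infty)$. Let $p$ be its limit as $\lambda\to0$. Choose $u$ with $\pi(u)$ off the line $L$ through $\pi(v)$ and $\pi(v')$. We have
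\[
\pi\big(v+u+(1+\lambda)v'\big)\in[\pi(v+\lambda v'),\pi(u+v')].
\]
Let $\lambda\to0$, using the continuity just proved for the pair $v+u$, $v'$. We get $\pi(v+u+v')\in[p,\pi(u+v')]$. This point also lies in $(\pi(v),\pi(u+v'))$, and $\pi(u+v')\notin L$. Hence $p=\pi(v)$. By symmetry, the limit as $\lambda\to\infty$ is $\pi(v')$. The map is therefore a bijection from $(0,\infty)$ onto $(\pi(v),\pi(v'))$.

\step{Step 5: the vector space.} On $S_\R$, the relation $\approx$ is compatible with addition and with positive scalars. By Step 4 and \eqref{eq:test}, if $\pi(v)=\pi(v')$, then $v'\approx\lambda v$ for exactly one $\lambda>0$.

Next, $v+u\approx v'+u$ implies $v\approx v'$. To see this, let $L$ be a line containing $\pi(v)$ and $\pi(v')$. Adding a further element to $u$ if necessary, we may assume that $\pi(u)\notin L$. The line through $\pi(u)$ and $\pi(v+u)=\pi(v'+u)$ meets $L$ only once, so $\pi(v)=\pi(v')$, and \eqref{eq:test} applies.

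The set $N=\{v-v':v\approx v'\}$ is a subspace of the free real vector space on $S$. By the cancellation property, $v-v'\in N$ if and only if $v\approx v'$. Let $\Lambda$ be the image of $S_\R$ in the quotient by $N$. It does not contain $0$, since $2v\not\approx v$. The map $\pi$ descends to $\Lambda$ and is a linear structure on its range, which is convex by Step 4.
\end{proof}

An expert $z\in Z$ is \term{regular} if there are distinct experts $z_1,z_2,\dots$ and an expert $r$ with $g(r)\neq g(z)$ such that $g(z_n)\to g(z)$ and $g(\{z_n,r\})\to g(\{z,r\})$ in the ordinary sense.

\begin{lemma}\label{lem:regular}
Let $g$ be strict and $Z$ ample. If the opinions of the regular experts do not lie on one line, then they lie in a convex set with a linear structure.
\end{lemma}

\begin{proof}
Call two members of $\widehat Z$ \emph{twins} if they have the same opinion and give the same outcome when joined to any coalition that contains neither. By Lemmas \ref{lem:subst} and \ref{lem:limit}, this is an equivalence relation. If $z$ is regular, the shifted sequences $(z_{n+k})_n$, $k\in\N$, are distinct members of $\widehat Z$ with opinion $g(z)$. They are twins by Lemma \ref{lem:subst}.

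Let $S$ be the free commutative semigroup generated by the infinite classes of twins. For distinct classes $E_i$, define $\pi(\sum n_iE_i)$ as the outcome of a coalition with $n_i$ members in $E_i$. Exchanging members one at a time shows that this is well defined. Any two elements of $S$ can be realized by disjoint coalitions, so $(S,\pi)$ is an additive rule. Apply Lemma \ref{lem:cone}.
\end{proof}

We also need Theorem 1 of Hamze Bajgiran and Owhadi (2021): a strict rule with values in $\R^n$, whose range is not contained in a line, is a weighted average of the opinions, with positive weights that are unique up to a common factor.

\begin{lemma}\label{lem:HO}
Let $g$ be strict, with three non-collinear opinions, and with values in a convex set that has a linear structure $(\Lambda,\pi)$. Then there is $v:Z\to\Lambda$, unique up to a common positive factor, with $g(A)=\pi(\sum_{z\in A}v(z))$ for all $A\in Z^*$.
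\end{lemma}

\begin{proof}
Let $B\subset Z$ be finite and contain three fixed experts with non-collinear opinions. Choose a vector in $\Lambda$ over the opinion of each member of $B$. The convex hull of these vectors omits $0$, so a linear functional on their span is positive on all of them. Apply the quoted theorem to the restriction of $g$ to $B$, in the hyperplane where this functional equals $1$. After we normalize $v$ at one of the three fixed experts, uniqueness shows that the functions obtained for different $B$ agree.
\end{proof}

\subsubsection{Completing the proof}

That (2) implies (1) is Example \ref{ex:sum}. Assume (1). The set $X$ is ample, since the lines joining a vertex of a triangle to the points of the opposite side are distinct, and each has infinitely many points.

\step{Step 1: open segments.} Let $p\neq q$, and choose an expert $r$ with an opinion off their line. For $s\in[0,1]$, choose an expert $z_s$ with opinion $\sigma(p,q,s)$, and define $t(s)$ by
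\[
f(\{z_s,r\})=\sigma(f(z_s),f(r),t(s)).
\]
The graph of $t$ has only countably many isolated points. For every other $s$, the expert $z_s$ is regular. By Lemma \ref{lem:regular}, there is a convex set $Y_0$, with a linear structure $(\Lambda_0,\pi_0)$, that contains a dense subset of every segment. Hence $(p,q)\subset Y_0$ for all $p\ne q$.

\step{Step 2: endpoints.} Let $p\in Y$, and choose $a\in\Lambda_0$ with $q=\pi_0(a)\neq p$. For $n\geq3$, choose $v_n\in\Lambda_0$ over $\sigma(p,q,1/n)$, scaled so that $\pi_0(v_n+a)=\sigma(p,q,1/2)$. The sequence $(v_n)$ is admissible and has outcome $p$. Thus the additive rule $\widehat{\Lambda_0}$ has range $Y$. By Lemma \ref{lem:cone}, $Y$ has a linear structure $(\Lambda,\pi)$, and Lemma \ref{lem:HO} gives \eqref{eq:rep}.

\step{Step 3: uniqueness.} Let $(\Lambda',\pi',v')$ be another representation. A vector of $\Lambda'$ is determined by its outcome and by the outcome of its sum with one given vector on another ray. Apply Lemma \ref{lem:HO}, for the structure $(\Lambda',\pi')$, to the strict rule that $\pi$ defines on $\Lambda\times\N$. By the preceding observation, the vector assigned to $(u,n)$ does not depend on $n$. We obtain $T:\Lambda\to\Lambda'$ with $\pi'(\sum Tu_i)=\pi(\sum u_i)$ for all finite families $(u_i)$. The same observation gives $T(u+u')=Tu+Tu'$.

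Now $T(\lambda u)=c(\lambda)Tu$, where $c$ is positive and additive with $c(1)=1$. Hence $c(\lambda)=\lambda$. So $T$ is linear, and it is bijective because $\pi'\circ T=\pi$. By the uniqueness in Lemma \ref{lem:HO}, we can rescale $T$ so that $v'=T\circ v$. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

Suppose that (1) fails, so that $P(x)$ is ample. Let $z,z'\in P(x)$ have different opinions. If $f(x),f(z),f(z')$ are not collinear, then $z\sim z'$ by Lemma \ref{lem:tri}. Otherwise, choose $z''\in P(x)$ with an opinion off their line. Then $z\sim z''\sim z'$, and again $z\sim z'$. By Lemma \ref{lem:strict}, $f$ is strict on $P(x)$.

Fix $r,r'\in P(x)$ with different opinions, and map $z\in P(x)$ to
\[
\big(f(z),f(\{z,r\}),f(\{z,r'\})\big)\in Y^3.
\]
Since $Y^3$ has a countable base, all but countably many $z$ have the property that every neighborhood of their image contains the images of uncountably many experts. Let $Z$ be the set of these $z$. Its members are regular in $P(x)$. Their opinions do not lie on one line, because (1) fails. Lemmas \ref{lem:regular} and \ref{lem:HO} give (2). \qed

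\subsection{Proof of Theorem \ref{thm:cont}}

We use that the set of triples $(p,m,q)$ with $m\in[p,q]$ is closed.

\step{Step 1: if $[x,y]$ and $[x,z]$ share a point other than $x$, then one contains the other.} Otherwise, their intersection is $[x,o]$ for some $o\notin\{x,y,z\}$. Since $f(\{o,y\})\in(o,y)$ and $f(\{o,z\})\in(o,z)$, there is $a\in(x,o)$ with $f(\{a,y\})\in(o,y)$ and $f(\{a,z\})\in(o,z)$. We also have $f(\{a,o\})\in(a,o)$. The intermediate value theorem gives $b\in(o,y)$ and $c\in(o,z)$ with $f(\{a,b\})=f(\{a,c\})=o$. Then $f(\{a,b,c\})\in(o,b)\cap(o,c)=\emptyset$, which is a contradiction.

\step{Step 2: if $y\ne z$, $y\in(x,z)$, and $z\in(y,u)$, then $y\in[x,u]$.} Let $o$ be the last point of $[z,u]$ such that $y\in[x,o]$, and suppose $o\neq u$. Choose $a\in(y,o)$ different from $f(\{x,o\})$. For $c\in(o,u)$ close to $o$, and $q=f(\{x,c\})$, continuity gives
\[
c\notin[x,o],\qquad f(\{a,c\})\in(a,o),\qquad q\neq a,\qquad x,o\notin[a,q].
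\]
The point $f(\{x,a,c\})$ lies in $[x,f(\{a,c\})]\subset[x,o]$ and in $(a,q)$. Step 1, applied at $a$, gives $q\in[x,o]$. As $q\in(x,c)$, Step 1, applied at $x$, gives $[x,o]\subset[x,c]$. This contradicts the choice of $o$.

\step{Step 3.} Let two segments share points $p\ne q$. Label them $[a,b]$ and $[c,d]$, so that $p$ precedes $q$ on both. By Step 1, $[p,b]$ and $[p,d]$ are nested, and so are $[q,a]$ and $[q,c]$. Hence the union of the two segments is $[a',q]\cup[p,b']$, with $p\in[a',q]$ and $q\in[p,b']$. This equals $[a',b']$: trivially if $a'=p$ or $b'=q$, and by Step 2 otherwise. So $Y$ is straight, and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Example \ref{ex:sum} shows that (3) implies (4), and (4) implies (1).

Assume (2). As $M$ is contractible, it has a local isometry $D$ into the model space of the same curvature. We realize the model space as an affine hyperplane not containing $0$, a sphere, or a sheet of a hyperboloid in $\R^{d+1}$. A convex manifold has no conjugate points, so in the spherical case its geodesics are shorter than half a great circle. Hence $D$ is injective and maps segments onto shortest arcs between non-antipodal points. The cone of positive multiples of points of $D(M)$ gives (3).

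It remains to show that (1) implies (2). Let $m_{ij}(p,q)$ be the outcome of $\{i,j\}$ when $i$ reports $p$ and $j$ reports $q$. For each profile, the three \emph{cevians} $(p_i,m_{jk}(p_j,p_k))$ have a common point, namely the outcome of $\{1,2,3\}$. We study this condition on thin triangles along a geodesic.

\subsubsection{Generic geodesics}

Fix non-collinear points $o_1,o_2,o_3$. The \emph{signature} of $p\in M$ is the list $\operatorname{sig}(p)\in M^{18}$ of the points $m_{ik}(p,o_l)$, for $i\ne k$ and $l=1,2,3$. Write $p_n\Rightarrow p$ if $p_n\to p$ and $\operatorname{sig}(p_n)\to\operatorname{sig}(p)$.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item If $p_n\Rightarrow p$, $q_n\Rightarrow q$, and $p\neq q$, then $m_{ij}(p_n,q_n)\to m_{ij}(p,q)$.
\item There is a comeager set $\Omega\subset M$ with the following property. If $p(\varepsilon)\to p\in\Omega$ as $\varepsilon\to0$, then there are points $p^\varepsilon$, within distance $\varepsilon^3$ of $p(\varepsilon)$, such that $p^\varepsilon\Rightarrow p$.
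\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let the third expert $k$ report a point $o=o_l$ off the line through $p$ and $q$. Any limit point of the outcomes of $\{1,2,3\}$ lies on $[p,m_{jk}(q,o)]$ and on $[q,m_{ik}(p,o)]$. It is therefore the outcome $m$ of the limiting profile. Any limit point of $m_{ij}(p_n,q_n)$ lies on $[p,q]$ and on the line through $o$ and $m$, so it equals $m_{ij}(p,q)$.

(2) Let $(N_k)$ be a countable base of $M^{18}$, and let $F_k$ be the closure of $\operatorname{sig}^{-1}(N_k)$. Let $\Omega$ be the complement of the union of the nowhere dense sets $\partial F_k$. If $p\in\Omega$ and $\operatorname{sig}(p)\in N_k$, then $p$ is interior to $F_k$. For small $\varepsilon$, there are thus points with signature in $N_k$ arbitrarily close to $p(\varepsilon)$. Let $N_k$ shrink to $\operatorname{sig}(p)$ slowly as $\varepsilon\to0$.
\end{proof}

Call a unit speed geodesic $\gamma$ \emph{generic} if $T=\gamma^{-1}(\Omega)$ is comeager in its interval of definition. The map $(\xi,s)\mapsto\exp(s\xi)$, with $\xi$ in the unit tangent bundle, is a submersion. The preimage of $\Omega$ is therefore comeager. By the Kuratowski--Ulam theorem, the initial vectors of generic geodesics are dense.

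Below, we prescribe reports $p(\varepsilon)$ that tend to points of $\gamma(T)$. We always replace them by the points $p^\varepsilon$ of Lemma \ref{lem:generic}. The error $\varepsilon^3$ does not affect any of our expansions, and the outcome of each pair converges to its outcome at the limiting reports.

\subsubsection{Dimension at least three}

Let $\gamma$ be generic, with Fermi coordinates $(s,n)$, $n\in\R^{d-1}$, and Jacobi operator $R(s)$. Consider a geodesic whose endpoints are within $O(\varepsilon)$ of $\gamma$ and whose $s$-coordinates stay apart. It is a graph over $\gamma$, and $n/\varepsilon$ differs by $o(1)$ from the solution of $J''+RJ=0$ with the same boundary values.

Take $s_1<s_3$ in $T$, with $\delta=s_3-s_1$ small. Define $s_{13}\in(s_1,s_3)$ by $\gamma(s_{13})=m_{13}(\gamma(s_1),\gamma(s_3))$. Choose $s_2\in T$ with $s_1<s_2<\min(s_{13},s_1+\delta/2)$, and define $s_{12}\in(s_1,s_2)$ in the same way. Let the experts report $(s_1,\varepsilon\xi)$, $(s_2,0)$, and $(s_3,0)$, where $\xi\neq0$. Along a sequence $\varepsilon\to0$, the $s$-coordinate of the common point of the cevians tends to some $\bar s\in[s_2,s_{13}]$.

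Write the matrix solution of the Jacobi equation with $J(s_j)=0$ and $J'(s_j)=I$ as $(s-s_j)A_j(s)$. In the limit, the values of $n/\varepsilon$ at $\bar s$ on the cevians of experts $2$ and $3$ are scalar multiples of
\[
A_2(\bar s)A_2(s_{13})^{-1}A_3(s_{13})A_3(s_1)^{-1}\xi
\quad\text{and}\quad
A_3(\bar s)A_3(s_{12})^{-1}A_2(s_{12})A_2(s_1)^{-1}\xi .
\]
The two values are equal, and the second scalar is nonzero. Put $E=A_3^{-1}A_2$ and $\zeta=A_3(s_1)^{-1}\xi$, which we may take to be any unit vector. It follows that
\[
u=E(\bar s)E(s_{13})^{-1}\zeta\qquad\text{and}\qquad u'=E(s_{12})E(s_1)^{-1}\zeta
\]
are parallel.

On $[s_1,s_3]$, we have $A_j=I+O(\delta^2)$ and $A_j'=-\frac13(s-s_j)R(s_1)+O(\delta^2)$. Hence $E'=-cR(s_1)+O(\delta^2)$, where $c=(s_3-s_2)/3\geq\delta/6$. Put $\alpha=s_{13}-\bar s\geq0$ and $\beta=s_{12}-s_1>0$. Then
\[
u=\zeta+\alpha\big(cR(s_1)\zeta+O(\delta^2)\big),\qquad u'=\zeta-\beta\big(cR(s_1)\zeta+O(\delta^2)\big),
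\]
and so
\[
0=(u-u')\wedge u'=(\alpha+\beta)\big(c\,R(s_1)\zeta\wedge\zeta+O(\delta^2)\big).
\]
Letting $\delta\to0$, we find that every $\zeta$ is an eigenvector of $R(s_1)$. By density, the Jacobi operator of every unit vector is scalar on its orthogonal complement. The sectional curvature at each point is then independent of the plane, and it is constant by Schur's theorem.

\subsubsection{Dimension two}

Let $K$ be the Gauss curvature. Along a geodesic, let $K_n$ be the derivative of $K$ in the normal direction. Steps 1 to 5 prove that, on every unit speed geodesic,
\begin{equation}\label{eq:ode}
U=|K_n|^{-1/5}\quad\text{satisfies}\quad U''+KU=0\quad\text{wherever }K_n\neq0.
\end{equation}
Step 6 deduces that $K$ is constant. By continuity, it is enough to prove \eqref{eq:ode} at one point of each short arc of a generic geodesic on which $K_n\ne0$. Fix such an arc. Square brackets after a function denote divided differences, which extend smoothly to repeated arguments.

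\step{Step 1: a normal form.} In Fermi coordinates, the metric is $h^2ds^2+dn^2$, with $h=1-Kn^2/2-K_nn^3/6+O(n^4)$. The geodesics near $\gamma$ satisfy
\[
n''=hh_n+\frac{h_s}{h}n'+\frac{2h_n}{h}n'^2=-Kn-\tfrac12K_nn^2+O\big((|n|+|n'|)^3\big).
\]
Let $J>0$ solve $J''+KJ=0$, and put $n=\varepsilon Jy$ and $dt=ds/J^2$. The equation becomes
\[
\frac{d^2y}{dt^2}=\varepsilon\,\ell(t)\,y^2+O(\varepsilon^2),\qquad \ell=-\tfrac12J^5K_n\neq0 .
\]
Let $G''''=\ell$. For $\lambda=a+bt$, the second derivative of $\lambda^2G''-4b\lambda G'+6b^2G$ is $\ell\lambda^2$. So the solutions are
\[
y=\lambda+\varepsilon(\lambda^2G''-4b\lambda G'+6b^2G)+O(\varepsilon^2).
\]
Replace $(t,y)$ by $(t-4\varepsilon yG'(t),\ y-\varepsilon y^2G''(t))$, which fixes the points of $\gamma$. In the new coordinates, the geodesics are
\begin{equation}\label{eq:normal}
y=a+bt+6\varepsilon b^2G(t)+O(\varepsilon^2),
\end{equation}
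uniformly for bounded $a,b$. From now on we regard $T$ as a set of values of $t$.

\step{Step 2: weights.} Let the experts report points $P_i=(t_i,y_i)$, with distinct $t_i\in T$ and
\[
\Delta=\det(P_2-P_1,P_3-P_1)\ne0.
\]
If $\tau$ is the $t$-coordinate of the outcome of $\{i,j\}$, put
\[
r_{ij}=\log\frac{\tau-t_i}{t_j-\tau},\qquad \Phi=r_{12}+r_{23}+r_{31}.
\]
By Lemma \ref{lem:generic}, $r_{ij}$ tends, as $\varepsilon\to0$, to a finite number $r^0_{ij}(t_i,t_j)$ that does not depend on $y_i,y_j$. By \eqref{eq:normal}, the limiting straight cevians are concurrent. (At most one of them is vertical, and for that one we only use the $t$-coordinate of the common point.) By Ceva's theorem, $r^0_{12}+r^0_{23}+r^0_{31}=0$.

Fix distinct $t^*,t^{**}\in T$. Put $\log w_i(t)=r^0_{3i}(t^*,t)$ for $i=1,2$, and $\log w_3(t)=\log w_1(t^{**})+r^0_{13}(t^{**},t)$. After deleting $t^*$ and $t^{**}$ from $T$, we have
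\[
r^0_{ij}(t,t')=\log\big(w_j(t')/w_i(t)\big)\qquad\text{for all }i\neq j\text{ and all distinct }t,t'\in T.
\]
For some $C$, the set on which $C^{-1}\le w_1,w_2,w_3\le C$ is nonmeager. Remove from it the countably many points that do not give condensation points of the graph of $(w_1,w_2,w_3)$ over it. What remains is dense in some open interval. Shrinking $T$, we may therefore assume that \emph{$T$ is a dense subset of an open interval, the functions $w_i$ and $1/w_i$ are bounded on $T$, and the graph of $(w_1,w_2,w_3)$ has no isolated points.}

\step{Step 3: the first correction to Ceva's theorem.} For a profile as in Step 2, write $w_i$ for $w_i(t_i)$, normalized so that $w_1+w_2+w_3=1$. Let $(i,j,k)$ run over the cyclic permutations of $(1,2,3)$, and put
\[
w_{jk}=w_j+w_k,\qquad t_{jk}=\frac{w_jt_j+w_kt_k}{w_{jk}},\qquad(\bar t,\bar y)=\sum w_iP_i,\qquad d_i=w_i(\bar t-t_i).
\]
Assume that $t_i\neq t_{jk}$ for each $i$, so that $d_i\neq0$. Let $b_{jk}$ be the slope of $P_jP_k$, and let $b_i$ be the slope of the line from $P_i$ to $(\bar t,\bar y)$. Then $\sum d_i=\sum d_ib_i=0$.

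For $\varepsilon>0$, adjust the weights by $o(1)$ so that $r_{12}=\log(w_2/w_1)$ and $r_{31}=\log(w_1/w_3)$ exactly. Then $r_{23}=\log(w_3/w_2)+\Phi$. By \eqref{eq:normal}, the bending of the side $jk$ and of the $i$-th cevian raises that cevian at $\bar t$ by $6\varepsilon c_i$, to first order, where
\[
c_i=b_{jk}^2\big(w_{jk}G(t_{jk})-w_jG(t_j)-w_kG(t_k)\big)+b_i^2\big(G(\bar t)-w_iG(t_i)-w_{jk}G(t_{jk})\big).
\]
The term $\Phi$ moves the foot of the first cevian by $\Phi\,w_2w_3w_{23}^{-2}(P_3-P_2)$, to first order. This raises that cevian at $\bar t$ by a further $w_1w_2w_3\Delta\Phi/d_1$. Write the equations of the three cevians at their common point, multiply them by $d_i$, and add. The straight parts cancel, and we obtain
\begin{equation}\label{eq:ceva}
w_1w_2w_3\,\Delta\,\Phi+6\varepsilon\sum d_ic_i=o(\varepsilon+|\Phi|).
\end{equation}

Put $\varphi(u)=G[t_1,t_2,t_3,u]$. We claim that
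\begin{equation}\label{eq:identity}
\frac{\sum d_ic_i}{w_1w_2w_3\Delta}=-\Delta\Big(\varphi(\bar t)-\sum\varphi(t_{jk})\Big)+2\sum b_{jk}\big(G[t_j,t_{jk}]-G[t_k,t_{jk}]\big).
\end{equation}
With $\Pi(u)=\prod(u-t_i)$, we have
\[
\varphi(u)=\frac{G(u)}{\Pi(u)}-\sum\frac{G(t_i)}{\Pi'(t_i)(u-t_i)}.
\]
By cyclic symmetry, it suffices to compare three coefficients on the two sides of \eqref{eq:identity}.
\begin{itemize}
\item We have $\sum d_ib_i^2=-(w_1w_2w_3\Delta)^2/(d_1d_2d_3)$ and $d_1d_2d_3=w_1w_2w_3\Pi(\bar t)$. So the coefficient of $G(\bar t)$ on the left is $-\Delta/\Pi(\bar t)$.
\item We have $b_{23}-b_1=\Delta/((t_{23}-t_1)(t_3-t_2))$. So the coefficient of $G(t_{23})$ on the left is
\[
\frac{w_{23}^2(b_{23}+b_1)}{w_2w_3(t_3-t_2)}=\frac{\Delta}{\Pi(t_{23})}+2b_{23}\Big(\frac1{t_{23}-t_2}-\frac1{t_{23}-t_3}\Big).
\]
\item Translate $P_1$ to the origin. Then $\Pi'(t_1)=t_2t_3$, $\Delta=t_2t_3(b_{31}-b_{12})$, and
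\[
\bar t\,b_1^2=w_2t_2b_{12}^2+w_3t_3b_{31}^2-w_2w_3t_2t_3(b_{31}-b_{12})^2/\bar t.
\]
So the coefficient of $G(t_1)$ on the left is
\[
-\frac{d_1b_1^2+d_2b_{31}^2+d_3b_{12}^2}{w_2w_3\Delta}=(b_{12}+b_{31})\Big(\frac1{t_{31}}-\frac1{t_{12}}\Big)+(b_{31}-b_{12})\Big(\frac1{\bar t}-\frac1{t_{23}}\Big).
\]
\end{itemize}
Each of these equals the corresponding coefficient on the right, which proves \eqref{eq:identity}. Together with \eqref{eq:ceva}, this gives
\begin{equation}\label{eq:defect}
\lim_{\varepsilon\to0}\frac{\Phi}{6\varepsilon}=\Delta\Big(\varphi(\bar t)-\sum\varphi(t_{jk})\Big)+\text{terms that each depend on only two reports}.
\end{equation}

\step{Step 4: the correction vanishes.} For all $t_1,t_2,t_3\in T$, distinct or not, define
\[
\kappa(t_1,t_2,t_3)=\varphi(\bar t)-\sum\varphi(t_{jk})+\tfrac23\sum\varphi(t_i).
\]
We show that $\kappa=0$.

Let expert $1$ report $(t,1)$ or $(t,-1)$, expert $2$ report $(a,0)$ or $(a',0)$, and expert $3$ report $(b,0)$ or $(b',0)$. Each $r_{ij}$ depends on only two reports. The alternating sum of $\Phi$ over these eight profiles is therefore exactly zero, and so is that of the last terms in \eqref{eq:defect}. For the profile $(t,\pm1),(a,0),(b,0)$, we have $\Delta=\pm(b-a)$. Moreover, $\sum\varphi(t_i)=G'[t,a,b]$, and $(b-a)G'[t,a,b]=G'[t,b]-G'[t,a]$ also cancels in the alternating sum. Hence $F(a,b)=(b-a)\kappa(t,a,b)$ satisfies
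\[
F(a,b)-F(a',b)-F(a,b')+F(a',b')=0.
\]
We have derived this when no profile has $t_i=t_j$ or $t_i=t_{jk}$. Give $T$ the topology of the graph of $(w_1,w_2,w_3)$, in which $\kappa$ is continuous. Each excluded equality defines a closed set. It is nowhere dense, because moving $t_i$ alone destroys the equality and $T$ has no isolated points. So the identity holds for all $t,a,a',b,b'\in T$. Taking $a'=b'=u$, we get
\begin{equation}\label{eq:split}
(b-a)\kappa(t,a,b)=(u-a)\kappa(t,a,u)+(b-u)\kappa(t,u,b).
\end{equation}
The case $a=b$ shows that $\kappa$ is symmetric in its last two arguments. The experts play the same role, so $\kappa$ is symmetric in all three.

Let $a\le t\le b$ and $a<u<b$. Using \eqref{eq:split} at most twice, we can write $\kappa(t,a,b)$ as a convex combination of values of $\kappa$ at triples contained in $[a,u]$ or in $[u,b]$. Repeating this, with $u$ near the midpoint each time, we reach triples of arbitrarily small diameter. The coefficients in the definition of $\kappa$ add up to zero, so $|\kappa|$ is at most a constant times the diameter of the triple. Hence $\kappa=0$.

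\step{Step 5: solving $\kappa=0$.} Fix $t\in T$, and let $z\to t$ in $T\setminus\{t\}$ with $w_3(z)\to w_3(t)$. Dividing $\kappa(t,t,z)=0$ by $z-t$, and using $\varphi'\to\ell(t)/24\neq0$, we get
\[
\frac1{1+\alpha+\beta}-\frac1{1+\alpha}-\frac1{1+\beta}+\frac23=0,\qquad\alpha=\frac{w_1(t)}{w_3(t)},\quad\beta=\frac{w_2(t)}{w_3(t)}.
\]
The left side is strictly increasing in $\alpha$ and $\beta$, and it vanishes at $\alpha=\beta=1$. We may label the experts so that $w_3(t)$ is the largest weight. It follows that $w_1=w_2=w_3=:w$ on $T$.

Translate a point of $T$ to $0$, and let $a_m$ be the Taylor coefficients of $G$ there, so that $a_4\ne0$. For $z\in T$, put $\rho=w(z)/w(0)$ and
\[
H_m(\rho)=\Big(\frac{\rho}{2+\rho}\Big)^m-2\Big(\frac{\rho}{1+\rho}\Big)^m+\frac23 .
\]
The quotient $\kappa(0,0,z)/z$ is a smooth function of $(z,\rho)$. Expanding $G[0,0,z,u]$ gives
\begin{equation}\label{eq:taylor}
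0=(a_4+a_5z+a_6z^2)H_1(\rho)+(a_5z+a_6z^2)H_2(\rho)+a_6z^2H_3(\rho)+O(z^3).
\end{equation}
We have $H_1'<0$ everywhere, and at $\rho=1$,
\[
H_1=0,\quad H_1'=-\tfrac5{18},\quad H_1''=\tfrac{19}{54},\quad H_2=\tfrac5{18},\quad H_2'=-\tfrac{19}{54},\quad H_3=\tfrac{49}{108}.
\]
Since $\rho$ and $1/\rho$ are bounded, \eqref{eq:taylor} forces $\rho\to1$ as $z\to0$. By the implicit function theorem, $w$ agrees on $T$ near $0$ with a smooth function, which we also call $w$. Write $\rho=1+\rho_1z+\rho_2z^2+O(z^3)$. The terms of order $z$ and $z^2$ in \eqref{eq:taylor} give
\[
a_5=\rho_1a_4,\qquad 79a_6=(30\rho_2+49\rho_1^2)a_4 .
\]
The first equation says that $\ell'/\ell=5w'/w$ at $0$. It holds at all nearby points of $T$ for the same reason, so $\ell$ is a constant multiple of $w^5$ near $0$. Therefore
\[
\frac{a_6}{a_4}=\frac{\ell''(0)}{30\,\ell(0)}=\frac{\rho_2+2\rho_1^2}{3}.
\]
The second equation becomes $11\rho_2=11\rho_1^2$, that is, $(1/w)''(0)=0$.

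Thus the second $t$-derivative of $|\ell|^{-1/5}$ vanishes at $0$. For any function $\eta$, we have $(J\eta)_{ss}+KJ\eta=J^{-3}\eta_{tt}$. As $J|\ell|^{-1/5}$ is a constant multiple of $|K_n|^{-1/5}$, this proves \eqref{eq:ode}.

\step{Step 6: $K$ is constant.} Suppose that $k=|\nabla K|$ is positive on an open set. Solutions of $U''+KU=0$ do not blow up in finite time. By \eqref{eq:ode}, if $K_n$ vanishes at one point of a geodesic, it vanishes along the whole geodesic. Hence the integral curves of $e_1=\nabla K/k$ are geodesics. Complete $e_1$ to a local orthonormal frame $e_1,e_2$, and define $\mu$ by $\nabla_{e_2}e_1=\mu e_2$. The symmetry of the Hessian of $K$ and the Riccati equation give
\[
e_2k=0,\qquad e_1\mu=-\mu^2-K.
\]
Along a geodesic with unit velocity $v_1e_1+v_2e_2$, we have $v_1'=\mu v_2^2$, $v_2'=-\mu v_1v_2$, and $|K_n|=k|v_2|$. For $v_2\neq0$, it follows that $U'/U=\theta v_1$, where $\theta=(\mu-e_1k/k)/5$. So \eqref{eq:ode} reads
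\[
(e_1\theta+\theta^2+K)v_1^2+(e_2\theta)v_1v_2+(\theta\mu+K)v_2^2=0.
\]
This holds for all unit vectors with $v_2\neq0$. Hence $e_1\theta=-\theta^2-K$ and $\theta\mu=-K$. Differentiating the last equation along $e_1$, we obtain
\[
-k=-(\theta^2+K)\mu-\theta(\mu^2+K)=-(\theta+\mu)(\theta\mu+K)=0,
\]
which is a contradiction. Therefore $K$ is constant. \qed

\subsection{Proof of Theorem \ref{thm:dict}}

\textbf{Step 1.} Lines and countable sets have volume zero. By Theorem \ref{thm:weak}, the first claim follows if every nonempty convex set $Y_0\subset M$ with a linear structure has volume zero.

Such a set has empty interior. Otherwise it would contain a small convex ball, which would admit a strict social rule for three experts and would have constant curvature by Theorem \ref{thm:three}. Let $N\subset Y_0$ be a smooth submanifold of maximal dimension, so that $\dim N<d$, and let $p\in N$. Suppose that the geodesic from $p$ to some other point $q\in Y_0$ is not tangent to $N$ at $p$. Then $(p',\lambda)\mapsto\sigma(p',q,\lambda)$ is an immersion into $M$, with values in $Y_0$, for $p'\in N$ near $p$ and small $\lambda>0$. This contradicts maximality. Hence $Y_0\subset\exp_p(T_pN)$, which has volume zero.

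\step{Step 2.} Choose $p_2,\dots,p_n$ in turn, each outside a set of volume zero, so that the points $p_1,\dots,p_n$ are distinct, no two of them compromise, and no three are collinear. By Lemma \ref{lem:tri}, the relation $\succeq$ orders these points linearly. We show by induction that the outcome of each nonempty subset $A$ is its top point $p$. This holds when $|A|\le2$. Otherwise, take distinct $q,q'\in A\setminus\{p\}$. Then
\[
f(A)\in[f(A\setminus\{q\}),q]\cap[f(A\setminus\{q'\}),q']=[p,q]\cap[p,q']=\{p\}.
\]
This proves \eqref{eq:dict}. \qed

\end{document}
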